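\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Ot}{\tilde O}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cY}{\mathcal Y}
\newcommand{\sM}{\mathsf M}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\begin{document}

\title{A sharp Bernstein--von Mises theorem for the sensitivity curve in causal mediation with a post-treatment confounder}
\author{Claude}
\date{Autonomous unpublished manuscript}
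\maketitle

\begin{abstract}
With a post-treatment confounder, natural direct and indirect effects can be identified by joining the two potential values of the confounder with a Gaussian copula of correlation $\rho$. Zhang and Daniels (2026) stated a Bernstein--von Mises (BvM) theorem for a one-step corrected posterior of these effects, under high-level conditions and for one interior value of $\rho$. We correct the influence function behind that procedure and prove an efficient BvM theorem for the whole curve of effects indexed by $\rho$. The prior is only required to satisfy the usual prior mass condition and to contract in Hellinger distance at a rate $n^{-\gamma}$. On compact subsets of $(-1,1)$, the condition $\gamma>1/4$ suffices, with no smoothness. On all of $[-1,1]$, which includes rank preservation, the influence function contains Young integrals and the condition becomes $\gamma(\alpha+\beta)>1/2$. Here $\alpha$ and $\beta$ are H\"older exponents of the outcome regression and the mediator density in the normal score of the confounder. Minimax lower bounds show that both thresholds are exact. We verify the conditions for an enriched Dirichlet process mixture over a nonparametric class of smooth distributions.
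\end{abstract}

\section{Introduction}

Mediation analysis splits the effect of a treatment $Z$ on an outcome $Y$ into a natural indirect effect (NIE), carried by a mediator $M$, and a natural direct effect (NDE). Neither is identified when a variable $V$ that responds to treatment confounds the relation between $M$ and $Y$. In the Rural LITE weight management trial, for instance, early weight loss plays this role for attendance and final weight loss.

Hong et al.\ (2023) treat the dependence between the potential confounders $V_1$ and $V_0$ as a sensitivity parameter. Bae et al.\ (2024) describe it by a Gaussian copula with correlation $\rho$, and fit an enriched Dirichlet process mixture (EDPM) to the data. Since the data say nothing about $\rho$, the object of inference is a curve, with one effect for each $\rho$. Its endpoint $\rho=1$ is the familiar assumption of rank preservation.

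Zhang and Daniels (2026) add the one-step posterior correction of Yiu et al.\ (2025) to this model. Their main result, Theorem~4.3, is a scalar BvM theorem that assumes a negligible remainder and empirical process conditions. They argue for these assumptions on a sieve with nuisance errors of order $(\log n/n)^{1/3}$, trimmed conditional ranks, and $\rho$ in a shrinking neighborhood of an interior point. The last restriction amounts to fixing $\rho$, although their analyses let it range up to $1$. Moreover, the function they use for the correction is not in general an influence function of the estimand (Remark~\ref{rem:source}).

Efficiency theory is available for several neighboring problems. Tchetgen Tchetgen and Shpitser (2012) cover mediation without $V$. At $\rho=0$ the estimand is the interventional functional of D\'iaz et al.\ (2021), extended to clustered data by Ham et al.\ (2026). Rudolph et al.\ (2023) treat a binary monotone $V$, and Levis and Bonvini (2026) estimate sharp and entropically regularized bounds over all couplings. Influence functions under a given copula have been derived for principal stratification (Lu et al., 2023; Zhang and Yang, 2024) and for ordinal outcomes (He and Li, 2026). Escanciano and Gazzei (2026) debias general functionals of conditional distribution functions. To our knowledge, none of these works gives inference that is uniform up to a singular copula, or determines the nuisance rate that such inference needs.

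This paper does both. We derive the efficient influence function (EIF) for every $\rho\in[-1,1]$, allowing all four missingness patterns of $(Y,V)$. We then prove a BvM theorem for the entire curve, with no sample splitting and no empirical process condition on the posterior. For interior $\rho$, any contraction rate $n^{-\gamma}$ with $\gamma>1/4$ suffices. Up to the endpoints, the threshold is $\gamma>1/\{2(\alpha+\beta)\}$. We show that no method can lower either threshold, and we verify the conditions for the EDPM.

Section~2 sets out the estimands and assumptions. Section~3 presents the EIF, the correction and the main results, and Section~4 discusses their limits. All proofs are in the supplementary material.

\section{Estimands, Assumptions, and the Bayesian Model}

\subsection{Observed Data and Missingness}

Let $C$ be the baseline covariates and $Z\in\{0,1\}$. The vector $W=(M,Z,C)$ is always observed. The pattern $R=(R_Y,R_V)\in\{11,10,01,00\}$ records which of the real variables $Y,V$ are observed. The data are $n$ independent copies of $\cO=(W,R,R_YY,R_VV)$. We write $P$ for a law of $(Y,V,W,R)$ and $P^O$ for the law of $\cO$.

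Every law considered satisfies $R\perp(Y,V)\mid W$, and gives $V$ a continuous distribution function conditionally on $(Z,C)$. We put $\pi_r=P(R=r\mid W)$. The coarsened data of Zhang and Daniels (2026) are the case $\pi_{10}=\pi_{01}=0$. Each $P$ comes with fixed versions of its conditional laws, jointly measurable in $P$. The true law is $P_0$, and objects derived from it carry the superscript $\circ$.

\subsection{The Sensitivity Curve}

Fix $C=c$ and drop it from the notation. Let $e_z=P(Z=z\mid c)$, and let $Q_z$ be the law of $(Y,M,V)$ in arm $z$. Under $Q_z$, let $F_z$ be the distribution function of $V$ and $G_z(v)$ the law of $M$ given $V=v$. Let $\mu(v)$ be the function $m\mapsto\E[Y\mid m,v,Z=1,c]$.

With $\Phi$ and $\varphi$ the standard normal distribution function and density, define
\[
x_z=\Phi^{-1}\circ F_z,\qquad q_z=F_z^{-1}\circ\Phi,\qquad a=\mu\circ q_1,\qquad b=G_0\circ q_0 .
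\]
Thus $a(x)$ is a function of $m$ and $b(x)$ is a law of $M$, both indexed by the normal score $x$ of the confounder. Write $\ip fw=\int f\,dw$. Under the identification assumptions of Hong et al.\ (2023) and Bae et al.\ (2024), restated as Assumptions~1--4 of Zhang and Daniels (2026), the mean $\E[Y_{1,M_0}]$ equals
\begin{equation}\label{chi}
\chi_\rho(P)=\E_P\,\theta_\rho(C),\qquad \theta_\rho(c)=\E\ip{a(\xi_1)}{b(\xi_0)},
\end{equation}
where $(\xi_1,\xi_0)$ is standard bivariate normal with correlation $\rho$. Our results concern the functional \eqref{chi}. Throughout, $\xi$ is standard normal and
\[
Tf(x)=\E f(\rho x+\sigma\xi),\qquad \sigma=(1-\rho^2)^{1/2}.
\]

\subsection{Overlap, Smoothness, and Contraction Assumptions}

\begin{assumption}[Overlap and tails]\label{a1}
There are a constant $B$ and a probability kernel $\nu=\nu_c$ such that, for all values of the arguments,
\[
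e_z^\circ\ge\frac1B,\qquad \pi_{11}^\circ\ge\frac1B,\qquad
\frac1B\le\frac{dG_z^\circ(v)}{d\nu}\le B,\qquad
\E_0[e^{|Y|/B}\mid m,v,z,c]\le B .
\]
\end{assumption}

The third condition is overlap for the mediator, which may be discrete, continuous or multivariate.

\begin{assumption}[Range of $\rho$]\label{a2}
The parameter $\rho$ ranges over a set $\cR$ as in one of the following cases.

\noindent\textup{Case I.} $\cR=[-\bar\rho,\bar\rho]$ with $\bar\rho<1$. We put $s=2$.

\noindent\textup{Case II.} $\cR=[-1,1]$, and for some $\alpha,\beta\in(0,1]$ and all $x,y$, uniformly in $(m,c)$,
\[
|a^\circ(x)-a^\circ(y)|\le B|x-y|^\alpha,\qquad
\Big|\frac{db^\circ(x)}{d\nu}-\frac{db^\circ(y)}{d\nu}\Big|\le B|x-y|^\beta .
\]
We put $s=\alpha+\beta$.
\end{assumption}

No smoothness in $m$ or $c$ is assumed. Assumptions~\ref{a1} and~\ref{a2} concern the truth only, and posterior draws may violate them. Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, and let $\Pi$ be a prior on a dominated model. It may depend on $n$.

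\begin{assumption}[Posterior contraction]\label{a3}
For $\epsilon=n^{-\gamma}$ with $0<\gamma<1/2$, and all large $n$,
\[
\Pi\{\mathrm{KL}(P_0^O,P^O)\le\epsilon^2\}\ge e^{-n\epsilon^2}.
\]
Moreover, $\Pi\{H(P^O,P_0^O)>\epsilon\mid\cO_{1:n}\}\to0$ in $P_0$-probability.
\end{assumption}

These are the usual hypothesis and conclusion of a contraction theorem (Ghosal et al., 2000). Constants and logarithmic factors in a known rate are absorbed by lowering $\gamma$ slightly.

\subsection{The EDPM Prior}\label{sec:edpm}

The EDPM used by Bae et al.\ (2024) and Zhang and Daniels (2026) has full-data density
\[
\sum_k\omega_k f_k(y\mid m,v,z,c)f_k(m\mid v,z,c)\sum_j\omega_{j|k}f_{kj}(v\mid z,c)f_{kj}(z)\prod_qf_{kj}(c_q).
\]
The factor for $z$ is Bernoulli, with a beta base measure. The other factors are normal linear models, with nondegenerate normal--inverse-gamma base measures. Both sets of weights come from Dirichlet process stick-breaking. We take all hyperparameters to be fixed.

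\section{Semiparametric Theory for the Corrected Posterior}

\subsection{Efficient Influence Function}

A change in $F_z$ changes which treated and control values of $V$ are paired. This effect is measured by primitives $\cY_z$ of $\ip{df_z}{w_z}$, where
\[
(f_1,w_1)=(a,Tb),\qquad (f_0,w_0)=(Ta,b).
\]
Let $\cI f(x)=\int_0^1\int_y^xf(t)\,dt\,dy$ be the primitive of $f$ that has mean zero on $[0,1]$. In Case~I we have $(Tf)'(x)=(\rho/\sigma)\E[\xi f(\rho x+\sigma\xi)]$ for bounded $f$, and we define
\begin{equation}\label{YI}
\kappa_1=\ip a{(Tb)'},\quad \kappa_0=\ip{(Ta)'}b,\qquad
\cY_1=\ip a{Tb}-\cI\kappa_1,\quad \cY_0=\cI\kappa_0 .
\end{equation}

In Case~II we use the theorem of Young (1936). If real functions $f,w$ are H\"older with exponents $\alpha,\beta$ and constant $B$, and $s=\alpha+\beta>1$, then the Stieltjes integral $\int_x^yw\,df$ exists. It differs from $w(x)\{f(y)-f(x)\}$ by at most $K|y-x|^s$, where $K$ depends only on $B$ and $s$. The operator $T$ preserves H\"older bounds. We may therefore apply the theorem for each $m$, integrate against $\nu$, and set $\cY_z^\circ(x)=\int_0^1\int_y^x\ip{df_z^\circ}{w_z^\circ}\,dy$. Uniformly in $\rho\in[-1,1]$,
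\begin{equation}\label{young}
\big|\cY_z^\circ(y)-\cY_z^\circ(x)-\ip{f_z^\circ(y)-f_z^\circ(x)}{w_z^\circ(x)}\big|\le K|y-x|^s .
\end{equation}

Let $X=x_Z(V)$, and let $\Gamma=\{d\,Tb(X)/dG_1(V)\}(M)$. Define
\begin{gather}
\zeta_1=\Gamma\{Y-\mu(V)(M)\}+\cY_1(X),\qquad \zeta_0=Ta(X)(M)-\cY_0(X),\label{zeta}\\
D_\rho=\sum_z\frac{\ind\{Z=z\}}{e_z}(\zeta_z-Q_z\zeta_z)+\theta_\rho(C).\label{D}
\end{gather}
We pass to the observed data with the operator of Robins et al.\ (1994). Let $E_r$ be conditional expectation given $W$ and the variables seen in pattern $r$, and put
\[
\sM=\sum_r\pi_rE_r,\qquad \Lambda f=\sum_r\ind\{R=r\}E_r\sM^{-1}f .
\]
Lemma~\ref{lem:miss} gives $\sM^{-1}$ as a geometric series. When $\pi_{10}=\pi_{01}=0$, the map $\Lambda$ is the usual augmented inverse probability weighting.

\begin{theorem}\label{thm:eif}
Suppose Assumptions~\ref{a1} and~\ref{a2} hold with $s>1$. For every $\rho\in\cR$, the functional $\chi_\rho$ is pathwise differentiable at $P_0$ along bounded-score submodels of the nonparametric model, and its EIF is
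\[
\dot\chi_\rho=\Lambda^\circ D_\rho^\circ-\chi_\rho(P_0).
\]
\end{theorem}

\noindent The proof is in Section~\ref{S:eif}.

\begin{remark}\label{rem:source}
The formula in Section~4.1 of Zhang and Daniels (2026) has $1$ in place of $\Gamma$. To see that this matters, take no covariates and $V$ independent of all other variables. Let $M$ be Bernoulli$(1/2)$ in arm~1 and Bernoulli$(1/4)$ in arm~0. Raising $\E[Y\mid M=1,V,Z=1]$ by $t$ raises $\chi_\rho$ by $t/4$, whereas their formula predicts $t/2$. Its remainder is therefore of first order. Their formula also omits the effect of $F_0$ on the pairing. Their BvM theorem remains valid as a conditional statement about the true EIF.
\end{remark}

\subsection{The One-Step Correction}

A draw $P$ that is close to $P_0$ in Hellinger distance may be rough, so its Young integrals may be unstable or undefined. We regularize them one scale at a time. Put $\ell=\log^2n$ and $[y]_t=\max\{-t,\min(y,t)\}$. For each posterior draw $P$, proceed as follows.

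\begin{enumerate}
\item Compute $\mu$, $a$ and $\theta_\rho$ with $\bar Y=[Y]_\ell$ in place of $Y$. Call the resulting value of \eqref{chi} $\bar\chi_\rho(P)$.

\item In Case~I, let $\hat\cY_z$ be given by \eqref{YI}. In Case~II, put $\eta_j=2^{-j}/\ell$ and
\begin{equation}\label{Yhat}
S_\eta=\cI\Big\langle\frac{f_z(\cdot+\eta)-f_z}{\eta},w_z\Big\rangle,\qquad
\hat\cY_z=S_{\eta_0}+\sum_{j\ge0}\big[S_{\eta_{j+1}}-S_{\eta_j}\big]_{\ell^2\eta_j^{s-1}} .
\end{equation}

\item Evaluate \eqref{zeta} with $\bar Y$, $\Gamma\wedge\ell$ and $\hat\cY_z$, taking $\Gamma$ from the absolutely continuous part. Multiply by $\ind\{|X|\le\ell\}$ to get $\hat\zeta_z$. Let $\hat D_\rho$ be \eqref{D} with $\hat\zeta_z$ and $e_z\vee\ell^{-1}$.

\item Let $\hat\pi=\pi$ where $\pi_{11}\ge1/\ell$, and $\hat\pi=(1,0,0,0)$ elsewhere. Build $\hat\sM$ and $\hat\Lambda$ from $\hat\pi$ and $P$, and put $\psi_{P,\rho}=\hat\Lambda\hat D_\rho$.

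\item Draw a Bayesian bootstrap measure $\tilde P=\sum_i\varpi_i\delta_{\cO_i}/\sum_i\varpi_i$, where the $\varpi_i$ are independent standard exponential variables. Return
\begin{equation}\label{onestep}
\tilde\chi_\rho=\bar\chi_\rho(P)+(\tilde P-P)\psi_{P,\rho}.
\end{equation}
\end{enumerate}

The same pair $(P,\tilde P)$ serves for all $\rho$. On the right of \eqref{onestep}, $\rho$ is rounded toward zero to a multiple of $e^{-\ell}$. Formula \eqref{onestep} is the correction of Yiu et al.\ (2025) with a regularized influence function. The quantity $S_\eta$ is the forward approximation to an integral of Russo and Vallois (1993).

\subsection{Main Theoretical Result: A BvM Theorem for the Whole Curve}

Let $\hat\chi_{n,\rho}=\chi_\rho(P_0)+\mathbb P_n\dot\chi_\rho$. Let $\mathbb G$ be the centered Gaussian process on $\cR$ with covariance $P_0[\dot\chi_\rho\dot\chi_{\rho'}]$. We write $d_{BL}$ for the bounded Lipschitz distance between laws of bounded functions on $\cR$, under the supremum norm.

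\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{a1}--\ref{a3} hold and $\gamma s>1/2$.

\noindent\textup{(a)} For some constant $K$, the posterior probability of the event
\[
\sup_{\rho\in\cR}\big|\tilde\chi_\rho-\chi_\rho(P_0)-\tilde P\dot\chi_\rho\big|\le n^{-\gamma s}(\log n)^K
\]
tends to one in $P_0$-probability. This remains true if $P_0$ varies with $n$ while the constants in the assumptions stay fixed.

\noindent\textup{(b)} For fixed $P_0$, the process $\mathbb G$ has continuous paths, and
\[
d_{BL}\Big(\mathcal L\big\{\sqrt n(\tilde\chi_\rho-\hat\chi_{n,\rho})_{\rho\in\cR}\mid\cO_{1:n}\big\},\ \mathcal L(\mathbb G)\Big)\to0
\quad\text{in $P_0$-probability.}
\]
\end{theorem}

\noindent The proof is in Sections~\ref{S:exp} and~\ref{S:main}. If $a^\circ$ and $b^\circ$ are Lipschitz, every $\gamma>1/4$ gives the theorem on all of $[-1,1]$. The rate used by Zhang and Daniels (2026) gives it whenever $\alpha+\beta>3/2$. The next result verifies the assumptions for their mixture model.

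\begin{corollary}\label{cor:edpm}
Let $U=(Y,M,V,C)\in\mathbb R^p$. Suppose $(Z,U)$ has true density $g_z(u)\prod_{i\le p}\varphi(u_i)$, where $g_0,g_1$ are bounded, are bounded away from zero, and have bounded derivatives of every order. Suppose $\pi_{11}^\circ$ is bounded away from zero.

Give the full-data law the prior of Section~\ref{sec:edpm}. Let $\pi$ be known, as it is without missing data, or give it an independent prior that satisfies Assumption~\ref{a3} with an exponent $\gamma_\pi>1/4$ when the full-data law is known. Then Theorem~\ref{thm:main} holds on $\cR=[-1,1]$ with $s=2$.
\end{corollary}

\noindent The proof is in Section~\ref{S:edpm}.

\subsection{Sharpness of the Rate Condition}

We now ask whether another method could do with a slower rate. The formulation follows the structure-agnostic lower bounds of Balakrishnan et al.\ (2023). Case~I is an instance of their type of argument. The new content is the exponent at $\rho=1$.

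\begin{theorem}\label{thm:low}
Let $0<\gamma<1/2$ and $\gamma s\le1/2$. Take any $\rho\in\cR$ in Case~I, and $\rho=1$ in Case~II. There are finite sets $\mathcal P_n$ of laws without missing data that have the following properties.

\noindent\textup{(a)} Assumptions~\ref{a1}--\ref{a3} hold with $B=4$, for every $P_0\in\mathcal P_n$ and every prior on $\mathcal P_n$.

\noindent\textup{(b)} Every estimator $\check\chi_n$, randomized or not, satisfies
\[
\liminf_n\max_{P\in\mathcal P_n}P^n\big\{|\check\chi_n-\chi_\rho(P)|\ge n^{-\gamma s}/256\big\}\ge1/2 .
\]
\textup{(c)} If $s>1$, no posterior, however constructed, satisfies $\tilde\chi_\rho=\chi_\rho(P_0)+\tilde P\dot\chi_\rho+o_p(n^{-1/2})$ along every sequence $P_0\in\mathcal P_n$.
\end{theorem}

\noindent The proof is in Section~\ref{S:low}. Thus $\gamma s>1/2$ is necessary and sufficient for an efficient expansion that holds uniformly under our assumptions. In particular, rank preservation is strictly harder than any fixed interior $\rho$ when $\alpha+\beta<2$. When $\alpha+\beta\le1$, part~(b) rules out uniform root-$n$ estimation at $\rho=1$ for every $\gamma<1/2$.

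\subsection{Single-World Terms and Priors on $\rho$}

The means $\E[Y_{z,M_z}]$ are covered by the same construction, with $\theta=Q_zY$, $\zeta_z=Y$, $\hat\zeta_z=\bar Y$, and zero in the other arm. For them Proposition~\ref{prop:cond} is immediate, with $\zeta_z^*=\bar Y$, and the rest of the proof is unchanged. Theorem~\ref{thm:main} therefore holds jointly for these means and $\chi_\rho$. By linearity it holds for the NDE and NIE curves.

It also gives a BvM theorem for the average of either curve against a fixed distribution of $\rho$. Drawing a new $\rho$ from a fixed prior at each iteration is different. By part~(a), the resulting posterior converges to the law of $\chi_\rho(P_0)$ under that prior. It does not contract unless the curve is almost surely constant under the prior.

\section{Discussion}

One posterior sample and one set of bootstrap weights per draw give efficient inference for the whole sensitivity curve. The rate needed at the endpoints is set by the combined smoothness of the outcome regression and the mediator density in the confounder.

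The results have limits. Assumption~\ref{a1} asks for an exponential moment of $Y$, where Zhang and Daniels (2026) use a fourth moment. It also asks for mediator overlap, which controls the ratio $\Gamma$ absent from their formula. In Case~II the analyst must supply $s$, although any value in $(1/(2\gamma),\alpha+\beta]$ works because bounded H\"older classes are nested. Corollary~\ref{cor:edpm} covers a smooth class and fixed hyperparameters, and does not cover data-dependent base measures. Theorem~\ref{thm:low} is a worst-case statement, so further smoothness in $C$ could permit slower rates. Finally, we have not studied finite-sample performance.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bae, W., Daniels, M.~J. and Perri, M.~G. (2024). A Bayesian nonparametric approach for causal mediation with a post-treatment confounder. \emph{Biometrics} 80.

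Balakrishnan, S., Kennedy, E.~H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

D\'iaz, I., Hejazi, N.~S., Rudolph, K.~E. and van der Laan, M.~J. (2021). Nonparametric efficient causal mediation with intermediate confounders. \emph{Biometrika} 108.

Escanciano, J.~C. and Gazzei, G. (2026). Debiasing functionals of conditional distributions. arXiv:2610.38529.

Ghosal, S., Ghosh, J.~K. and van der Vaart, A.~W. (2000). Convergence rates of posterior distributions. \emph{Ann. Statist.} 28.

Ham, D., Cheng, C. and Li, F. (2026). Semiparametric causal mediation analysis in cluster-randomized trials with post-treatment confounding. arXiv:2611.11903.

He, P. and Li, F. (2026). Causal inference with ordinal outcomes: copula-based identification, estimation and sensitivity analysis. arXiv:2605.11415.

Hong, G., Yang, F. and Qin, X. (2023). Posttreatment confounding in causal mediation studies: a cutting-edge problem and a novel solution via sensitivity analysis. \emph{Biometrics} 79.

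Levis, A.~W. and Bonvini, M. (2026). Sharp mediation analysis with recanting witnesses. arXiv:2612.15458.

Lu, S., Jiang, Z. and Ding, P. (2023). Principal stratification with continuous post-treatment variables: nonparametric identification and semiparametric estimation. Preprint.

Pr\ae stgaard, J. and Wellner, J.~A. (1993). Exchangeably weighted bootstraps of the general empirical process. \emph{Ann. Probab.} 21.

Robins, J.~M., Rotnitzky, A. and Zhao, L.~P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.} 89.

Rudolph, K.~E., Williams, N. and D\'iaz, I. (2023). Efficient and flexible estimation of natural direct and indirect effects under intermediate confounding and monotonicity constraints. \emph{Biometrics} 79. arXiv:2205.04408.

Russo, F. and Vallois, P. (1993). Forward, backward and symmetric stochastic integration. \emph{Probab. Theory Related Fields} 97.

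Tchetgen Tchetgen, E.~J. and Shpitser, I. (2012). Semiparametric theory for causal mediation analysis. \emph{Ann. Statist.} 40.

van der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Yiu, A., Fong, E., Holmes, C. and Rousseau, J. (2025). Semiparametric posterior corrections. \emph{J. R. Stat. Soc. B}. arXiv:2306.06059.

Young, L.~C. (1936). An inequality of the H\"older type, connected with Stieltjes integration. \emph{Acta Math.} 67.

Zhang, Yichi and Yang, S. (2024). Semiparametric localized principal stratification analysis with continuous strata. arXiv:2406.13478.

Zhang, Yuhua and Daniels, M.~J. (2026). A case study of causal mediation using Bayesian nonparametrics and semiparametric corrections. arXiv:2606.20148.
\par}

\clearpage
\appendix
\section*{Supplementary Material}

Constants $K$ depend only on the constants in the assumptions and may change from line to line. We write $A\lesssim A'$, or $A=\Ot(A')$, if $|A|\le\ell^KA'$ for all large $n$, uniformly in $P$, $P_0$, $c$ and $\rho$. The norm of $L_2(P)$ is $\|\cdot\|_P$, and $\Delta f=f-f^\circ$. Sections~\ref{S:exp}, \ref{S:eif} and~\ref{S:lem} use only Assumptions~\ref{a1} and~\ref{a2}, with $s>1$ and $\epsilon=n^{-\gamma}$.

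Since $V=q_z^\circ(x_z^\circ(V))$ almost surely, we let the true conditional laws given $V=v$ depend on $v$ only through $x_z^\circ(v)$, whenever this is finite.

\paragraph{Preliminaries on the Hellinger distance.}
For laws $P,P'$ at distance $H$ and functions bounded by $L$,
\begin{gather}
\|f\|_P\le\|f\|_{P'}+LH,\qquad |(P-P')f|\le H(\|f\|_P+\|f\|_{P'}),\tag{H1}\\
\int H^2\{P(\cdot\mid x),P'(\cdot\mid x)\}\,dP(x)\le4H^2,\tag{H2}\\
\big\|\E_P[f\mid x]-\E_{P'}[f'\mid x]\big\|_P\le\|f-f'\|_P+4LH.\tag{H3}
\end{gather}
The bounds (H1) are the triangle and Cauchy--Schwarz inequalities. The left side of (H2) is the squared distance from $P$ to $P(dx)P'(\cdot\mid x)$, and the latter law is within $H$ of $P'$. The first two displays imply (H3).

A null set of one law has probability at most $H^2$ under the other. Hence identities between bounded functions that hold $P_0$-almost surely can be used under $P$, with errors covered by the bounds below.

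\section{Expansion of the Functional}\label{S:exp}

For a draw $P$, the quantities $\mu,a,\theta$ are those computed from $\bar Y$. Obtain $\zeta_z^*$ from $\zeta_z^\circ$ by replacing $Y$ with $\bar Y$, keeping $\mu^\circ$, and multiplying by $\ind\{|X^\circ|\le\ell\}$. By construction and Lemma~\ref{lem:true}, the functions $\hat\zeta_z$ and $\zeta_z^*$ are $\Ot(1)$.

\begin{proposition}[Expansion given the covariates]\label{prop:cond}
Fix $c$ and let $d=\epsilon+\sum_zH(Q_z,Q_z^\circ)$. Then
\begin{gather}
\theta-\theta^\circ=\sum_z(Q_z-Q_z^\circ)\zeta_z^*+\Ot(d^s),\label{c1}\\
\|\hat\zeta_z-\zeta_z^*\|_{Q_z}\lesssim d^{s-1}.\label{c2}
\end{gather}
\end{proposition}

\begin{proof}
We may assume $\ell^4d^2\le1/100$, since otherwise both claims follow from boundedness.

\step{Step 1 (Displacement of the scores).}
Put
\[
p_z=\min(F_z^\circ,1-F_z^\circ),\qquad \tau_z=x_z-x_z^\circ,\qquad \cB_z=\{v:p_z(v)\ge\ell^4d^2\}.
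\]
Apply (H1) to the indicator of a half-line. On $\cB_z$ it gives $|\Delta F_z|\le d(2\sqrt{p_z}+d)\le3d\sqrt{p_z}\le p_z/2$. Since $(\Phi^{-1})'(t)\le2/\min(t,1-t)$ and $p_z\ge1/n$, on $\cB_z$ we have
\begin{equation}\label{disp}
|\tau_z|\le12d/\sqrt{p_z}\le12/\ell^2,\qquad |x_z|\vee|x_z^\circ|\le\ell .
\end{equation}
Also $\min(F_z,1-F_z)$ lies between $p_z/2$ and $3p_z/2$ there. The probability integral transform now gives, for $t\ge\ell^4d^2$,
\begin{equation}\label{pint}
\int_{\cB_z}p_z^{-1}\,d(F_z+F_z^\circ)\lesssim1,\qquad
\int_{p_z\ge t}p_z^{-2}\,d(F_z+F_z^\circ)\le K/t .
\end{equation}
Let $\omega_z(v)=\epsilon+H\{Q_z(\cdot\mid v),Q_z^\circ(\cdot\mid v)\}$. From \eqref{disp}, \eqref{pint}, (H1) and (H2),
\begin{equation}\label{small}
\int\big(\ind_{\cB_z^c}+\tau_z^2\ind_{\cB_z}+\omega_z^2\big)\,d(F_z+F_z^\circ)\lesssim d^2 .
\end{equation}
Clipping $Y$ changes its true conditional mean by at most $B^2e^{-\ell/B}\le\epsilon^2$. Hence (H3), (H1) and overlap give
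\begin{equation}\label{local}
\|\Delta\mu(v)\|_\nu\lesssim\omega_1(v),\qquad
|\ip f{\Delta G_z(v)}|\lesssim\omega_z(v)\|f\|_\nu+\omega_z(v)^2\|f\|_\infty .
\end{equation}

\step{Step 2 (The linear term).}
Define
\begin{gather*}
A_1=\cY_1^\circ,\qquad A_0=\ip{Ta^\circ}{b^\circ}-\cY_0^\circ,\qquad A_z^*=\ind\{|x_z^\circ|\le\ell\}A_z(x_z^\circ),\\
l_1(v)=\ip{\Delta\mu(v)}{Tb^\circ(x_1^\circ(v))},\qquad l_0(v)=\ip{Ta^\circ(x_0^\circ(v))}{\Delta G_0(v)} .
\end{gather*}
We claim that
\begin{equation}\label{lin}
(Q_z-Q_z^\circ)\zeta_z^*=\int_{\cB_z}l_z\,dF_z+(F_z-F_z^\circ)A_z^*+\Ot(d^2).
\end{equation}
For $z=0$, integrate over $M$ and discard $\cB_0^c$ by \eqref{small}. For $z=1$, the residual term has true mean $\Ot(\epsilon^2)$. Its $Q_1$-mean given $V=v$ is $\ip{\Gamma^\circ\Delta\mu(v)}{G_1(v)}$. By \eqref{local}, replacing $G_1$ by $G_1^\circ$ costs $\Ot(\omega_1^2)$, and the result is $l_1(v)$. This proves \eqref{lin}.

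\step{Step 3 (Proof of \eqref{c1} in Case II).}
For $v=q_z(x)$, put $u_z(x)=\omega_z(v)+|\tau_z(v)|$ if $v\in\cB_z$, and $u_z(x)=1$ otherwise. Let $u^2=u_0^2+u_1^2+T(u_0^2+u_1^2)$. Then $u\le K$, and $\E u(\xi)^2\lesssim d^2$ by \eqref{small}.

For $v=q_z(x)\in\cB_z$, write $x^\circ=x_z^\circ(v)$. For $z=1$ and $z=0$ respectively,
\begin{equation}\label{split}
\Delta a(x)=\Delta\mu(v)+a^\circ(x^\circ)-a^\circ(x),\qquad
\Delta b(x)=\Delta G_0(v)+b^\circ(x^\circ)-b^\circ(x).
\end{equation}
We combine this with \eqref{local} and the H\"older bounds, and use Jensen's inequality for $T$. For both pairs $(f,w)=(f_z,w_z)$ and all $x$, we obtain
\begin{equation}\label{ub}
\begin{gathered}
\|\Delta f(x)\|_\nu\lesssim u(x)^\alpha,\qquad H\{w(x),w^\circ(x)\}\lesssim u(x)^\beta,\\
|\ip g{\Delta w(x)}|\lesssim u(x)^\beta\|g\|_\nu+u(x)^2\|g\|_\infty .
\end{gathered}
\end{equation}
By bilinearity,
\[
\theta-\theta^\circ=\E\ip{\Delta a}{Tb^\circ}(\xi)+\E\ip{Ta^\circ}{\Delta b}(\xi)+\E\ip{\Delta a(\xi_1)}{\Delta b(\xi_0)} .
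\]
By \eqref{ub} the last term is $\Ot(\E u(\xi)^s)=\Ot(d^s)$.

Inequality \eqref{young} shows that $A_1(x^\circ)-A_1(x)$ is within $K|\tau_1|^s$ of $\ip{a^\circ(x^\circ)-a^\circ(x)}{Tb^\circ(x)}$. It also shows that $A_0(x^\circ)-A_0(x)$ is within $K|\tau_0|^s$ of $\ip{Ta^\circ(x)}{b^\circ(x^\circ)-b^\circ(x)}$. By \eqref{split} and \eqref{local}, the first two integrands therefore equal
\[
l_z(v)+A_z(x^\circ)-A_z(x)+\Ot(u(x)^s)\qquad\text{when }v=q_z(x)\in\cB_z .
\]
Now $q_z(\xi)$ has law $F_z$, and $\E[A_z(\xi)\ind\{|\xi|\le\ell\}]=F_z^\circ A_z^*$. Taking expectations and using \eqref{small} gives the right side of \eqref{lin}, up to $\Ot(d^s)$. This proves \eqref{c1}.

\step{Step 4 (Stability of the primitives in Case II).}
Let $|x|\le\ell$ and $\eta\le1/\ell$. Put
\[
\mathcal U(x)^2=\int_{|t|\le(|x|\vee1)+1/\ell}u(t)^2\,dt,\qquad
N_\eta(x)=\frac1\eta\int_x^{x+\eta}u(t)^\alpha\,dt .
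\]
On $[-\ell-1,\ell+1]$, a shift of size at most $1/\ell$ changes $\varphi$ by a bounded factor. Also $1-\Phi(t)\le2\varphi(t)$ for $t\ge0$. Fubini's theorem and Jensen's inequality therefore give
\begin{equation}\label{UN}
\E[\mathcal U(\xi)^2;|\xi|\le\ell]\lesssim d^2,\qquad \E[N_\eta(\xi)^2;|\xi|\le\ell]\lesssim d^{2\alpha}.
\end{equation}

Write $\delta f=f(\cdot+\eta)-f$. Then
\[
\eta\,\Delta S_\eta=\cI\big\{\ip{\delta f^\circ}{\Delta w}+\ip{\delta\Delta f}{\Delta w}+\ip{\delta\Delta f}{w^\circ}\big\}.
\]
By \eqref{ub}, the first two integrands are $\Ot(\eta^\alpha u(t)^\beta)$ and $\Ot(u(t)^s+u(t+\eta)^s)$. For the third, a change of variable gives
\begin{align*}
\int_y^x\ip{\delta\Delta f}{w^\circ}\,dt={}&\int_y^x\ip{\Delta f(t)}{w^\circ(t-\eta)-w^\circ(t)}\,dt\\
&+\Big(\int_x^{x+\eta}-\int_y^{y+\eta}\Big)\ip{\Delta f(t)}{w^\circ(t-\eta)}\,dt .
\end{align*}
The first integrand here is $\Ot(\eta^\beta u^\alpha)$. The boundary term at $x$ is $\Ot(\eta N_\eta)$. The one at $y$, averaged over $y\in[0,1]$, is $\Ot(\eta\,\mathcal U^\alpha)$. H\"older's inequality now yields
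\begin{equation}\label{dS}
|\Delta S_\eta|\lesssim\eta^{\alpha-1}\mathcal U^\beta+\eta^{\beta-1}\mathcal U^\alpha+\eta^{-1}\mathcal U^s+N_\eta .
\end{equation}

By Lemma~\ref{lem:true}(a), for large $n$ the clipping in \eqref{Yhat} is inactive at the truth on $|x|\le\ell$, and the series sums to $\cY_z^\circ$. The error in its $j$th term is thus at most
\[
\min\big\{2\ell^2\eta_j^{s-1},\ |\Delta S_{\eta_j}|+|\Delta S_{\eta_{j+1}}|\big\}\lesssim \mathcal U^{s-1}+N_{\eta_j}+N_{\eta_{j+1}} .
\]
Here we used the first entry when $\eta_j\le\mathcal U$, and \eqref{dS} with $\alpha,\beta\le1$ otherwise. The error in $S_{\eta_0}$ is $\Ot(\mathcal U^{s-1}+N_{\eta_0})$, because $\eta_0=1/\ell$ and $\mathcal U\lesssim1$.

At most $\ell$ indices have $\eta_j>\epsilon$. The remaining terms contribute $\Ot(\epsilon^{s-1})$ in total. So \eqref{UN} gives $\E[(\hat\cY_z-\cY_z^\circ)^2(\xi);|\xi|\le\ell]\lesssim d^{2s-2}$.

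On $\cB_z$, moving the argument of $\cY_z^\circ$, $Ta^\circ$ or $Tb^\circ$ from $x_z$ to $x_z^\circ$ costs at most $K|\tau_z|^{\alpha\wedge\beta}$, and $\alpha\wedge\beta\ge s-1$. For $Tb^\circ$ this holds in Hellinger distance, since its density is at least $1/B$. Together with \eqref{ub}, this shows that the functions
\begin{equation}\label{three}
\hat\cY_z(x_z)-\cY_z^\circ(x_z^\circ),\qquad
H\{Tb(x_1),Tb^\circ(x_1^\circ)\},\qquad
\|Ta(x_0)-Ta^\circ(x_0^\circ)\|_\nu
\end{equation}
have norm $\Ot(d^{s-1})$ in $L_2(\cB_z,F_z)$, for the relevant arm $z$.

\step{Step 5 (Proof of \eqref{c1} in Case I).}
Let $k(x,y)$ be the density of $(\xi_1,\xi_0)$ divided by $\varphi(x)\varphi(y)$. Then $\theta=Jh$, where
\[
J(dv_1,dv_0)=k(x_1(v_1),x_0(v_0))\,F_1(dv_1)F_0(dv_0),\qquad h=\ip{\mu(v_1)}{G_0(v_0)} .
\]
The partial derivatives of $\log k$ are $\lambda_z=\rho(x_{1-z}-\rho x_z)/\sigma^2$. Under $J$ and given $v_z$, the variable $\lambda_z$ is $N(0,\rho^2/\sigma^2)$. Moreover,
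\begin{equation}\label{cexp}
\E_J[h\mid v_z]=\ip{f_z}{w_z}(x_z),\qquad \E_J[h\lambda_z\mid v_z]=\kappa_z(x_z).
\end{equation}

Let $\bar F_z$ be the restriction of $F_z+F_z^\circ$ to $\cB_z$, and put $\bar J=k(x_1^\circ,x_0^\circ)\,\bar F_1\otimes\bar F_0$. By \eqref{disp}, changing an argument of $k$ from $x_z^\circ$ to $x_z$ multiplies it by a factor tending uniformly to one. Hence the marginals of $\bar J$ are at most $3\bar F_z$.

Let $t_z=dF_z/d\bar F_z$ and $t_z^\circ=dF_z^\circ/d\bar F_z$ on $\cB_z$, so that $\int(\Delta t_z)^2d\bar F_z\le2d^2$. On $\cB_1\times\cB_0$, the densities of $J^\circ$ and $J$ relative to $\bar J$ are
\[
j^\circ=t_1^\circ t_0^\circ,\qquad
j=\{1+\lambda_1^\circ\tau_1+\lambda_0^\circ\tau_0+\Ot(\tau_1^2+\tau_0^2)\}\,t_1t_0 .
\]
Thus $|\sqrt j-\sqrt{j^\circ}|\lesssim\sum_z(|\tau_z|+|\sqrt{t_z}-\sqrt{t_z^\circ}|)$. With \eqref{small}, this gives
\begin{equation}\label{HJ}
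H(J,J^\circ)\lesssim d .
\end{equation}
Also,
\[
j-j^\circ=t_0^\circ\Delta t_1+t_1^\circ\Delta t_0+(\lambda_1^\circ\tau_1+\lambda_0^\circ\tau_0)j^\circ+\Ot\Big(\sum_z\{\tau_z^2+(\Delta t_z)^2\}\Big).
\]
Integrate this against $h^\circ\,d\bar J$. In the terms that are linear in $\Delta t_z$ or $\tau_z$, drop the restriction $v_{1-z}\in\cB_{1-z}$. This costs $\Ot(d^2)$, by \eqref{small} together with (H1) or Cauchy--Schwarz. By \eqref{cexp},
\begin{equation}\label{Jexp}
(J-J^\circ)h^\circ=\sum_z\int_{\cB_z}\Big\{\ip{f_z^\circ}{w_z^\circ}(x_z^\circ)\,d(F_z-F_z^\circ)+\kappa_z^\circ(x_z^\circ)\tau_z\,dF_z^\circ\Big\}+\Ot(d^2).
\end{equation}

On $\cB_z$, Taylor's formula gives $\tau_z=\Delta F_z/\varphi(x_z^\circ)+\Ot(\tau_z^2)$. Write $\cB_z=\{|x_z^\circ|\le x_*\}$. By Fubini's theorem,
\[
\int_{\cB_z}\frac{\kappa_z^\circ(x_z^\circ)}{\varphi(x_z^\circ)}\,\Delta F_z\,dF_z^\circ
=-(F_z-F_z^\circ)\,\cI\kappa_z^\circ([x_z^\circ]_{x_*}).
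\]
Changing an $\Ot(1)$ function outside $\cB_z$ costs $\Ot(d^2)$. Also $A_z=\ip{f_z^\circ}{w_z^\circ}-\cI\kappa_z^\circ$. Hence \eqref{Jexp} equals $\sum_z(F_z-F_z^\circ)A_z^*+\Ot(d^2)$.

It remains to integrate $\Delta h=\ip{\Delta\mu}{G_0^\circ}+\ip{\mu^\circ}{\Delta G_0}+\ip{\Delta\mu}{\Delta G_0}$ against $J$. By \eqref{local}, its terms are $\Ot(\omega_1)$, $\Ot(\omega_0)$ and $\Ot(\omega_1^2+\omega_0^2)$. By \eqref{HJ}, \eqref{small} and (H1),
\[
J\Delta h=\sum_z\int l_z\,dF_z^\circ+\Ot(d^2)=\sum_z\int_{\cB_z}l_z\,dF_z+\Ot(d^2).
\]
Comparison with \eqref{lin} proves \eqref{c1}.

\step{Step 6 (Stability of the primitives in Case I).}
We show that the functions in \eqref{three} have norm $\Ot(d)$.

The law $J(dv_1,dv_0)G_0(v_0)(dm)$ is within $\Ot(d)$ of its true counterpart, by \eqref{HJ} and \eqref{small}. Its conditional law of $m$ given $v_1$ is $Tb(x_1)$. So (H2) bounds the second function. For the third, apply (H3) to $Ta(x_0)(m)=\E_J[\mu(v_1)(m)\mid v_0]$ and integrate over $\nu$.

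Next, clipping $\lambda_z$ at $\ell$ changes \eqref{cexp} by at most $\epsilon$. We have $\|\Delta h\|_J\lesssim d$, and $|\Delta\lambda_z|\le K(|\tau_1|+|\tau_0|)$ on $\cB_1\times\cB_0$. By (H3), both functions in \eqref{cexp} are within $\Ot(d)$ of their true counterparts in $L_2(\cB_z,F_z)$.

It remains to treat $\cI\kappa_z$. Drop the index $z$, and let $\iota(y)=\min\{1,(1-y)_+\}$. Then
\[
\cI\kappa(x(v))=\int\big\{\ind(t\le v)-\iota(x(t))\big\}\frac{\kappa(x(t))}{\varphi(x(t))}\,F(dt),
\]
and the same formula holds at the truth. Let $v\in\cB$. Since $|\Delta F|\le d$, both integrands vanish unless $p(t)\ge p(v)\wedge\frac1{10}$, which implies $t\in\cB$. On that set the true integrand is $\Ot(1/p)$, and the two integrands differ by
\[
\Ot\big(\{|\tau|+|\kappa(x)-\kappa^\circ(x^\circ)|\}/p\big).
\]
By Cauchy--Schwarz, (H1) and \eqref{pint}, the integrals differ by $\Ot(d/\sqrt{p(v)})$. This has norm $\Ot(d)$ in $L_2(\cB,F)$, again by \eqref{pint}.

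\step{Step 7 (Proof of \eqref{c2}).}
Since $\Gamma^\circ\le B^2\le\ell$, we have $|\Gamma\wedge\ell-\Gamma^\circ|\le2\sqrt\ell\,|\sqrt\Gamma-\sqrt{\Gamma^\circ}|$. For $v\in\cB_1$, the triangle inequality gives
\[
\|\sqrt\Gamma-\sqrt{\Gamma^\circ}\|_{G_1(v)}\le H\{Tb(x_1),Tb^\circ(x_1^\circ)\}+B\,H\{G_1(v),G_1^\circ(v)\}.
\]
By (H1) and overlap, $\|g\|_{G_z(v)}\lesssim\|g\|_\nu+\omega_z(v)\|g\|_\infty$. We apply this to the errors in $\mu$ and $Ta$. Now \eqref{c2} follows from \eqref{small}, \eqref{local} and the bounds on \eqref{three}.
\end{proof}

Let $D_\rho^*$ be $D_\rho^\circ$ with $\zeta_z^*$ in place of $\zeta_z^\circ$, and put $\psi_\rho^*=\Lambda^\circ D_\rho^*$. Note that $P_0\psi_\rho^*=\chi_\rho(P_0)$.

\begin{proposition}[Expansion for the observed data]\label{prop:obs}
If $H(P^O,P_0^O)\le\epsilon$, then
\[
|\bar\chi_\rho(P)-P\psi_\rho^*|\lesssim\epsilon^s,\qquad
\|\psi_{P,\rho}-\psi_\rho^*\|_P\lesssim\epsilon^{s-1},\qquad
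\|\psi_{P,\rho}\|_\infty+\|\psi_\rho^*\|_\infty\lesssim1 .
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:miss}(b), $H(P,P_0)\le K\epsilon$. So (H1)--(H3) and overlap give $\|d(C)\|_P+\|\Delta e_z\|_P\lesssim\epsilon$. Next,
\[
\bar\chi_\rho(P)-PD_\rho^*=\E_P\Big[\theta-\theta^\circ-\sum_z\frac{e_z}{e_z^\circ}(Q_z-Q_z^\circ)\zeta_z^*\Big].
\]
We have $|(Q_z-Q_z^\circ)\zeta_z^*|\lesssim d$. By \eqref{c1}, the integrand is $\Ot(d^s+d|\Delta e_1|)$, and its mean is $\Ot(\epsilon^s)$.

Equation \eqref{c1} also gives $|\Delta\theta|\lesssim d$. With \eqref{c2} and Jensen's inequality, this yields $\|\hat D_\rho-D_\rho^*\|_P\lesssim\epsilon^{s-1}$. Both $\hat D_\rho$ and $D_\rho^*$ are $\Ot(1)$. Lemma~\ref{lem:miss} transfers the three bounds to the observed data.
\end{proof}

\section{Derivation of the Efficient Influence Function}\label{S:eif}

\begin{proof}[Proof of Theorem~\ref{thm:eif}]
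Let $g(Y,V,W)$ satisfy $|g|\le1$ and $P_0g=0$, and put $dP_t=(1+tg)\,dP_0$. Fix any $\gamma\in(0,1/2)$ and take $n=\lfloor|t|^{-1/\gamma}\rfloor$. Then $H(P_t,P_0)\le|t|\le\epsilon$, and $\epsilon/|t|\to1$ as $t\to0$.

The exponential moment gives $\chi_\rho(P_t)-\bar\chi_\rho(P_t)=o(t)$. Since $s>1$, Proposition~\ref{prop:obs} and Lemma~\ref{lem:true}(b) give
\[
\chi_\rho(P_t)=P_t\psi_\rho^*+o(t)=\chi_\rho(P_0)+tP_0[g\dot\chi_\rho]+o(t).
\]
The observed score of this path is $\E_0[g\mid\cO]$, so $\dot\chi_\rho$ represents the derivative along it.

The functional does not depend on $\pi$. Also $\E_0[\dot\chi_\rho\mid R,W]$ does not depend on $R$, so $\dot\chi_\rho$ is orthogonal to the scores for $\pi$. Finally,
\[
\dot\chi_\rho=\E_0[(\sM^\circ)^{-1}D_\rho^\circ-\chi_\rho(P_0)\mid\cO],
\]
and the function inside has mean zero and is square integrable. Thus $\dot\chi_\rho$ lies in the closure of the scores, and it is the EIF.
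\end{proof}

\section{Proof of the BvM Theorem}\label{S:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The conditions $\gamma s>1/2$ and $\gamma<1/2$ imply $s>1$.

\step{Step 1 (Decomposition).}
Let $\rho$ be one of the at most $3e^\ell$ rounded values. Then
\begin{equation}\label{dec}
\tilde\chi_\rho=\tilde P\psi_\rho^*+\{\bar\chi_\rho(P)-P\psi_\rho^*\}+\tilde Pg_{P,\rho},
\end{equation}
where $g_{P,\rho}=\psi_{P,\rho}-\psi_\rho^*-P(\psi_{P,\rho}-\psi_\rho^*)$. By Assumption~\ref{a3}, we may restrict to draws with $H(P^O,P_0^O)\le\epsilon$. By Proposition~\ref{prop:obs}, the middle term is then $\Ot(\epsilon^s)$.

\step{Step 2 (Change of measure).}
We bound the last term under $P^n$, and then transfer the bound to the posterior as in the proofs of contraction theorems (Ghosal et al., 2000).

Choose $K_1$ such that $|g_{P,\rho}|\le\ell^{K_1}$ and $Pg_{P,\rho}^2\le\ell^{K_1}\epsilon^{2s-2}$. Put $t=\ell^{K_1+2}\epsilon^s$. Under $P$, the variables $\varpi_ig_{P,\rho}(\cO_i)$ are centered. For $k\ge2$, their $k$th absolute moment is at most $k!\,\ell^{K_1(k-1)}\epsilon^{2s-2}$. Since $s\le2$, Bernstein's inequality and a union bound show that the event
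\[
\max_\rho\Big|\frac1n\sum_i\varpi_ig_{P,\rho}(\cO_i)\Big|>t
\]
has probability at most $6e^\ell\exp(-\ell^2n\epsilon^2/8)$ when the data come from $P$.

By Lemma~\ref{lem:evid}, the denominator $\mathcal E_n$ of Bayes' formula is at least $e^{-\ell n\epsilon^2}$ with probability tending to one. Restrict to such data. By Fubini's theorem, the expected posterior probability of the displayed event, over the retained draws, is at most
\[
e^{\ell n\epsilon^2}\cdot6e^\ell\exp(-\ell^2n\epsilon^2/8)\to0 .
\]
Since $n^{-1}\sum_i\varpi_i\to1$, the last term of \eqref{dec} is at most $2t$ for all $\rho$, with probability tending to one.

\step{Step 3 (Truncation and rounding).}
Let $\rho'$ be the rounded value of $\rho$. By Lemma~\ref{lem:true}(b), $\sup_\rho|\psi_{\rho'}^*-\Lambda^\circ D_\rho^\circ|$ has $P_0$-mean at most $2n^{-2}$ for large $n$. By Markov's inequality, its $\tilde P$-mean is at most $1/n$ with probability tending to one. As $\tilde P\Lambda^\circ D_\rho^\circ=\chi_\rho(P_0)+\tilde P\dot\chi_\rho$, this proves (a). All bounds are uniform in $P_0$.

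\step{Step 4 (Gaussian limit).}
By (a), $\sqrt n(\tilde\chi_\rho-\hat\chi_{n,\rho})=\sqrt n(\tilde P-\mathbb P_n)\dot\chi_\rho+o_p(1)$, uniformly in $\rho$. By Lemma~\ref{lem:true}(b), the class $\{\dot\chi_\rho\}$ is pointwise continuous in $\rho$, has a square-integrable envelope, and has polynomial $L_2(P_0)$ bracketing numbers. It is therefore Donsker (van der Vaart and Wellner, 1996, Theorems~2.5.6 and~2.7.11). The limit is continuous for the $L_2(P_0)$ metric, and hence in $\rho$.

For such a Donsker class, the conditional law of $\sqrt n(\tilde P-\mathbb P_n)$ converges in $d_{BL}$, in probability, to that of the $P_0$-Brownian bridge (Pr\ae stgaard and Wellner, 1993). This proves (b).
\end{proof}

\section{Proof of the Lower Bound}\label{S:low}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Put $N=\lceil3n^\gamma\rceil$. Under a central law $P_*$, let $C$ and $V$ be uniform on $[0,1]$ and $Z$ be Bernoulli$(1/2)$, all independent. Let $M,Y\in\{-1,1\}$ be conditionally fair signs, except as stated below, and let $\nu$ be uniform on $\{-1,1\}$.

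Split $[0,1]$ into $n^3$ equal cells. Let $\lambda(\cdot)$ range over the functions that equal $1$ or $-1$ on each cell. The set $\mathcal P_n$ consists of $P_*$ and the laws $P_\lambda$ defined next.

\step{Step 1 (Case I).}
Under $P_\lambda$, let $\E[M\mid V,Z=0,C]=\lambda(C)/N$ and $\E[Y\mid M,V,Z=1,C]=M\lambda(C)/N$. Then $\chi_\rho(P_*)=0$ and $\chi_\rho(P_\lambda)=N^{-2}$ for every $\rho$.

\step{Step 2 (Case II).}
Under $P_*$ and every $P_\lambda$, let
\begin{align*}
\E[M\mid V,Z=0,C]&=\tfrac12N^{-\beta}\cos(2\pi NV),\\
\E[Y\mid M,V,Z=1,C]&=\tfrac12N^{-\alpha}M\cos(2\pi NV).
\end{align*}
Under $P_\lambda$, give $V$ in arm~1 the density $1+\lambda(C)/N$ on $[0,\frac12]$ and $1-\lambda(C)/N$ on $(\frac12,1]$. The maps $q_z$ are $1$-Lipschitz, so the H\"older constants are at most $\pi<4$.

At $\rho=1$, the treated value $v$ is paired with the control value $F_1(v)$. Hence
\[
\theta_1(c)=\tfrac14N^{-s}\int_0^1\cos(2\pi Nv)\cos\{2\pi NF_1(v)\}\,dF_1(v).
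\]
Under $P_*$ this equals $N^{-s}/8$. Under $P_\lambda$, the second cosine is $\cos\{2\pi(N+\lambda)v\}$ on $[0,\frac12]$ and $\cos\{2\pi(N-\lambda)(1-v)\}$ on $(\frac12,1]$. The functions $\cos(2\pi jv)$, $j\ge0$, are orthogonal on $[0,\frac12]$. So $\chi_1(P_\lambda)=0$.

\step{Step 3 (Indistinguishability).}
In both cases $dP_\lambda/dP_*=1+\lambda(C)g/N$, where $|g|\le1$ and $g$ does not depend on $\lambda$. Bounding the KL divergence by the chi-squared divergence gives $H^2\le\mathrm{KL}\le8/N^2\le\epsilon^2$ between any two members of $\mathcal P_n$. Assumption~\ref{a1} holds by inspection, so (a) follows.

Let $\bar P$ be the average of $P_\lambda^n$ over $\lambda$. Its density relative to $P_*^n$ equals one whenever $C_1,\dots,C_n$ fall in distinct cells. This event has probability at least $1-1/n$, so the total variation distance between $\bar P$ and $P_*^n$ tends to zero. The two values of the functional differ by at least $N^{-s}/8\ge n^{-\gamma s}/128$. Comparing an estimator with their midpoint proves (b).

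\step{Step 4 (Proof of (c)).}
Suppose the expansion held along every sequence. Without missing data, $|\dot\chi_\rho|\le K(1+|X^\circ|)$ on $\mathcal P_n$. By Lyapunov's theorem, every subsequential limit of the unconditional law of $\sqrt n\{\tilde\chi_\rho-\chi_\rho(P_0)\}$ is centered normal, with variance at most $K$.

The two values of the functional are at least $n^{-1/2}/128$ apart. So, for some $\delta>0$ and all large $n$, a single draw $\tilde\chi_\rho$ falls on the correct side of their midpoint with probability at least $1/2+\delta$, uniformly over $\mathcal P_n$. This contradicts Step~3.
\end{proof}

\section{Verification for the EDPM}\label{S:edpm}

\begin{proof}[Proof of Corollary~\ref{cor:edpm}]
Constants may now depend on $P_0$, on the prior, and on the number $\eta$ chosen in Step~2.

\step{Step 1 (Assumptions~\ref{a1} and~\ref{a2}).}
Each true conditional density of $Y$, $M$ or $V$ is $\varphi$ times a ratio of Gaussian averages of $g_z$. These ratios are bounded above, bounded away from zero, and Lipschitz. This gives Assumption~\ref{a1} with $\nu=N(0,1)$. It also shows that $\mu^\circ$ and $dG_0^\circ/d\nu$ are uniformly Lipschitz in $v$.

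For $q=q_z^\circ(x)$, we have $\Phi(x)\le K\Phi(q)$ and $\Phi(-x)\le K\Phi(-q)$. Concavity and symmetry of $\varphi\circ\Phi^{-1}$ then give $\varphi(x)\le K\varphi(q)$. So $(q_z^\circ)'\le K$, and Case~II holds with $\alpha=\beta=1$.

\step{Step 2 (Approximation by a finite mixture).}
We use the standard devices of kernel correction and moment matching. Fix a small $\eta>0$, put $\varsigma=n^{-\eta}$, and take an integer $t\ge4/\eta$. Let $\mathsf C$ be convolution with $N(0,\varsigma^2I/(1-\varsigma^2))$, and let $\tilde g_z=\sum_{j<t}(I-\mathsf C)^jg_z$.

Each factor $I-\mathsf C$ uses one derivative and gains a factor $K\varsigma$. Thus $\tilde g_z>0$ for large $n$, and $\mathsf C\tilde g_z=g_z-(I-\mathsf C)^tg_z=g_z+O(\varsigma^t)$ uniformly. Mix the kernels $N(\vartheta,\varsigma^2I)$ over the measure
\[
\tilde g_z\{\vartheta/(1-\varsigma^2)\}\,N\{0,(1-\varsigma^2)I\}(d\vartheta).
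\]
Completing the square shows that the resulting density is $\mathsf C\tilde g_z(u)\prod_i\varphi(u_i)$.

Restrict $\vartheta$ to $[-\log n,\log n]^p$, and split this set into cubes of side at most $\varsigma^2$. By Carath\'eodory's theorem, we can replace the measure on each cube by at most $K$ atoms with the same moments of degree below $t$. By Taylor's formula this costs $O(\varsigma^t)$ in $L_1$.

After normalization, we have a mixture of $N\le K\varsigma^{-2p}\log^pn$ kernels within $O(n^{-4})$ of the true density $\mathsf p_0$ in $L_1$. Each is an EDPM kernel with zero slopes and Bernoulli parameter $0$ or $1$. Add one standard normal kernel with Bernoulli parameter $1/2$ and weight $n^{-3}$, and rescale the other weights.

\step{Step 3 (Prior support).}
For a large $K$, consider the following event. The first $N+1$ outer stick fractions are within $n^{-K}$ of those of this mixture. In each of these clusters the first inner weight exceeds $1-n^{-K}$, and the parameters of the corresponding kernel are within $n^{-K}$ of their targets.

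Each cluster meets these conditions with probability at least $\exp(-K\varsigma^{-2}\log^2n)$. The event therefore has prior probability at least $\exp(-\varsigma^{-2p-3})$ for large $n$. On it, the density $\mathsf p$ satisfies $\|\mathsf p-\mathsf p_0\|_1\le Kn^{-3}$. The added kernel gives $\log(\mathsf p_0/\mathsf p)\le K(\log n+|u|^2)$. Splitting according to whether $\mathsf p_0\le2\mathsf p$, and using Cauchy--Schwarz on the second part,
\[
\mathrm{KL}(\mathsf p_0,\mathsf p)\le2\|\mathsf p-\mathsf p_0\|_1+K\|\mathsf p-\mathsf p_0\|_1^{1/2}\log n\le1/n .
\]
Suppose for now that $\pi=\pi^\circ$ is known. Passing to the observed data cannot increase KL or $H$. With $L=\lceil\varsigma^{-2p-4}\rceil$, Lemma~\ref{lem:evid} gives $\mathcal E_n\ge e^{-L}$ with probability tending to one.

\step{Step 4 (Entropy and contraction).}
Define a sieve by two requirements. The first $L^2$ outer weights sum to at least $1-1/n$, and so do the first $L^2$ inner weights in each of those clusters. In the resulting $L^4$ kernels, all coefficients, variances and inverse variances are at most $e^{L^2}$ in absolute value.

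The unbroken stick has geometrically decreasing mean, and each parameter has a finite moment of some positive order. By Markov's inequality, the complement of the sieve has prior probability at most $KnL^4e^{-L^2/K}=o(e^{-L})$. Its posterior probability therefore tends to zero.

On the sieve, each kernel is $L_1$-Lipschitz in its parameters with constant $e^{KL^2}$. So the $L_1$ entropy at radius $K/n$ is at most $KL^6$. Given $\gamma<1/2$, choose $\eta$ so small that $L^6=o(n\epsilon^2)$. A set whose Hellinger entropy at a radius $o(\epsilon)$ is $o(n\epsilon^2)$ admits tests of $P_0^O$ against its members at distance above $\epsilon$, with both errors at most $e^{-n\epsilon^2/K}$ (Ghosal et al., 2000, Section~7). Together with $\mathcal E_n\ge e^{-L}$, this proves Assumption~\ref{a3} for every $\gamma<1/2$.

\step{Step 5 (Unknown missingness).}
The likelihood factorizes, so $\mathsf p$ and $\pi$ are independent under the posterior. Each has the posterior it would have if the other were known. The two KL divergences add. Moreover,
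\[
H(P^O,P_0^O)\le H(\mathsf p,\mathsf p_0)+H\{(\mathsf p_0,\pi)^O,P_0^O\},
\]
and the first term is controlled by Step~4 and Lemma~\ref{lem:miss}(b). Thus Assumption~\ref{a3} holds for every $\gamma<\gamma_\pi$, and we may take $\gamma>1/4$.
\end{proof}

\section{Supplementary Lemmas}\label{S:lem}

\begin{lemma}[The missing-data operator]\label{lem:miss}
\textup{(a)} If $\pi_{11}\ge\delta>0$, then $\sM$ is invertible and $|\sM^{-1}f|\le\mathsf N|f|$. Here $\mathsf N$ is a positive linear operator of norm at most $K\delta^{-2}$, both on $L_2(P)$ and for the supremum norm.

\noindent\textup{(b)} If $H(P^O,P_0^O)\le\epsilon$, then $H(P,P_0)\le K\epsilon$. For functions $f,f^*$ of $(Y,V,W)$ that are $\Ot(1)$,
\[
\|\hat\Lambda f-\Lambda^\circ f^*\|_P\lesssim\|f-f^*\|_P+\epsilon,\qquad
|P\Lambda^\circ f^*-Pf^*|\lesssim\epsilon^2 .
\]
\end{lemma}

\begin{proof}
(a) Each $\pi_rE_r$ is self-adjoint and nonnegative on $L_2(P)$, so $\sM\ge\delta$. Let $g=\sM^{-1}f$. Applying $E_{00}$ to $\sM g=f$ gives $E_{00}g=E_{00}f$.

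Put $f'=f-\pi_{00}E_{00}f$, $g_1=\pi_{10}E_{10}g$ and $g_2=\pi_{01}E_{01}g$. Then $\pi_{11}g=f'-g_1-g_2$. Applying $E_{10}$ and $E_{01}$ gives
\[
g_1=\frac{\pi_{10}}{\pi_{11}+\pi_{10}}E_{10}(f'-g_2),\qquad
g_2=\frac{\pi_{01}}{\pi_{11}+\pi_{01}}E_{01}(f'-g_1).
\]
Both fractions are at most $1-\delta$. Iteration yields a geometric series, which we take as the pointwise definition of $\sM^{-1}f$. Making all its signs positive defines $\mathsf N$.

(b) Apply (H2) to the observed data, conditioning on $(W,R)$ and keeping only $R=11$. The conditional laws of $(Y,V)$ given $W$ then have $P_0$-mean squared Hellinger distance at most $4B\epsilon^2$. The laws of $(W,R)$ are within $\epsilon$. Hence $H(P,P_0)\le K\epsilon$.

By (H3), $\|\Delta\pi_r\|_P\lesssim\epsilon$. Where $\hat\pi\ne\pi$, we have $|\Delta\pi_{11}|\ge1/(2B)$, so also $\|\hat\pi_r-\pi_r^\circ\|_P\lesssim\epsilon$. Let $g=(\sM^\circ)^{-1}f^*$, which is $\Ot(1)$. By (H3), $\|(E_r-E_r^\circ)g\|_P\lesssim\epsilon$. The first bound follows from (a) with $\delta=1/\ell$ and the identity
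\[
\hat\sM^{-1}f-g=\hat\sM^{-1}\{f-f^*+(\sM^\circ-\hat\sM)g\}.
\]
For the second, let $k=\sum_r\Delta\pi_r\,E_r^\circ g$. Then $P\Lambda^\circ f^*-Pf^*=Pk+\Ot(\epsilon^2)$. Since $\sum_r\Delta\pi_r=0$, we have $P_0k=0$. Since $\|k\|_P\lesssim\epsilon$, (H1) gives $|Pk|\lesssim\epsilon^2$.
\end{proof}

\begin{lemma}[Regularity at the truth]\label{lem:true}
\textup{(a)} In Case~II, for $\eta\le1$,
\[
|S_\eta^\circ(x)-\cY_z^\circ(x)|\le K(1+|x|)\eta^{s-1}.
\]
\textup{(b)} In both cases, $|\zeta_z^\circ|\le K(1+|Y|+|X^\circ|)$. There are $\varrho>0$ and a function $\mathcal G$ with $\|\mathcal G\|_{P_0}\le K$ such that
\[
|\Lambda^\circ D_\rho^\circ|\le\mathcal G,\qquad
|\Lambda^\circ D_\rho^\circ-\Lambda^\circ D_{\rho'}^\circ|\le\mathcal G\,|\rho-\rho'|^\varrho .
\]
For large $n$, $\big\|\sup_\rho|\psi_\rho^*-\Lambda^\circ D_\rho^\circ|\big\|_{P_0}\le n^{-2}$.
\end{lemma}

\begin{proof}
(a) By \eqref{young}, the integrand of $S_\eta^\circ$ is within $K\eta^{s-1}$ of $\{\cY_z^\circ(t+\eta)-\cY_z^\circ(t)\}/\eta$. Again by \eqref{young}, $\cY_z^\circ$ is $\alpha$-H\"older on unit intervals. The integral of this difference quotient from $y$ to $x$ is therefore within $K\eta^\alpha$ of $\cY_z^\circ(x)-\cY_z^\circ(y)$. Average over $y\in[0,1]$ and use $\alpha\ge s-1$.

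(b) We have $|\cY_z^\circ(x)|\le K(1+|x|)$, by \eqref{YI} or by summing \eqref{young} over unit steps. This gives the bound on $\zeta_z^\circ$.

In Case~I, differentiate the Gaussian kernel. The $\rho$-derivatives of $Tf(x)$ and $(Tf)'(x)$ are at most $K(1+|x|)\|f\|_\infty$.

In Case~II, let $t=|\rho-\rho'|^{(\alpha\wedge\beta)/2}$, which we may assume is at most one. Passing from $\rho$ to $\rho'$ changes $Ta^\circ(x)$ and the density of $Tb^\circ(x)$ by at most $K(1+|x|)t$. It therefore changes $S_\eta^\circ(x)$ by at most $K(1+|x|)^2t/\eta$. By (a) with $\eta=t^{1/s}$, it changes $\cY_z^\circ(x)$ by at most $K(1+|x|)^2t^{(s-1)/s}$.

In both cases, then, $D_\rho^\circ$ is H\"older in $\rho$, with envelope and coefficient $K(1+|Y|)(1+|X^\circ|)^2$. Lemma~\ref{lem:miss}(a) transfers these bounds to $\Lambda^\circ D_\rho^\circ$.

Finally, uniformly in $\rho$,
\[
|\zeta_z^*-\zeta_z^\circ|\le K(1+|Y|+|X^\circ|)\ind\{|Y|\vee|X^\circ|>\ell\}.
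\]
The right side has $L_2(Q_z^\circ)$ norm at most $Ke^{-\ell/K}$. Another use of Lemma~\ref{lem:miss}(a) gives the last claim.
\end{proof}

\begin{lemma}[Standard evidence bound]\label{lem:evid}
Let $\mathcal E_n=\int\mathcal L_P\,d\Pi(P)$, where $\mathcal L_P$ is the likelihood ratio of $P$ to $P_0$ for $\cO_{1:n}$. Suppose $t\ge1$ and $\Pi\{n\,\mathrm{KL}(P_0^O,P^O)\le t\}\ge e^{-t}$. Then $P_0^n\{\mathcal E_n<e^{-(1+u)t}\}\le2/u$ for every $u>0$.
\end{lemma}

\begin{proof}
Let $\Pi'$ be the prior conditioned on this set. By Jensen's inequality,
\[
\log\mathcal E_n\ge-t-\int(-\log\mathcal L_P)_+\,d\Pi'(P).
\]
Since $\E_0(\log\mathcal L_P)_+\le\E_0\mathcal L_P\le1$, the integral has mean at most $t+1\le2t$. Markov's inequality completes the proof.
\end{proof}

\end{document}
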